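# Strong Faithfulness and the Size of Causal Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform consistency in causal inference is usually obtained by assuming $\lambda$-Strong-Faithfulness, which requires every nonzero partial correlation to exceed $\lambda$ in absolute value [Zhang, Spirtes 2003]. On many graphs the assumption is known to fail for most parameter values [Uhler et al. 2013]. In this paper we show that on every large connected graph of bounded degree it fails for all parameter values. A Gaussian system of bounded degree that satisfies it must split into mutually independent blocks of $O(1/\lambda)$ variables, and this order is sharp. Up to a logarithmic factor the same holds for dense graphs, and with latent confounders, if the correlation matrix is well conditioned. Consequently the standard conditions for high-dimensional consistency of the PC algorithm are met only by disjoint unions of low-dimensional models. For random sparse graphs, the largest attainable $\lambda$ falls from polynomial to exponential in the number of variables as the mean degree crosses 1. We also show that the $k$-Constraint assumption, in contrast, can be satisfied on every graph.

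## 1 INTRODUCTION

### 1.1 STRONG FAITHFULNESS

We consider linear structural equation models (LSEMs) on directed acyclic graphs (DAGs), with independent Gaussian errors of positive variance. The **Markov assumption** says that the partial correlation $\rho_{ab.C}$ vanishes when $a$ and $b$ are d-separated given $C$, and the **Faithfulness assumption** says that it vanishes only then. These assumptions yield pointwise consistent causal inference [Spirtes et al. 2000], but not uniformly consistent inference [Robins et al. 2003].

Zhang and Spirtes [2003] proposed two remedies. One is the $k$-Constraint assumption, to which we return in section 2.4. The other is the **$\lambda$-Strong-Faithfulness assumption**, under which $|\rho_{ab.C}|>\lambda$ whenever $a$ and $b$ are d-connected given $C$. Kalisch and Bühlmann [2007] used the latter to prove that the PC algorithm is consistent when the number of variables $p$ greatly exceeds the sample size $n$. Maathuis et al. [2009] built on their theorem to estimate manipulation effects.

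The main criticism of the assumption concerns volume. Uhler et al. [2013] proved that on trees, cycles and certain bipartite graphs, uniformly chosen coefficients violate it with high probability. Lin et al. [2014] studied such volumes as $\lambda\to0$. These results depend on a measure on the parameter space, and they leave open the reply that nature's parameters are more favorable than random ones.

We ask whether favorable parameters exist at all. Zhang and Spirtes noticed one obstruction: three independent parents cannot all have correlation above $1/\sqrt3$ with their child. They also observed that a small enough $\lambda$ is attainable on any given graph. Their obstruction is local, and one might expect it to disappear when every variable has few neighbors. We show that connectedness itself is an obstruction.

### 1.2 MARGINS AND BLOCKS

All covariance matrices below are positive definite, and $0<\lambda<1$. Two definitions make no reference to a causal graph.

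**Definition 1 (margin)** *The margin of a Gaussian distribution is the smallest nonzero value of $|\rho_{ab.C}|$, over all distinct variables $a,b$ and all sets $C$ of other variables. It is 1 if there is no such value.*

**Definition 2 (block)** *The blocks of a Gaussian distribution are the parts of the finest partition of its variables into mutually independent sets. The distribution is connected if it has one block.*

Under the Markov and $\lambda$-Strong-Faithfulness assumptions the margin exceeds $\lambda$. If there are no latent variables, the blocks are then the connected components of the causal graph.

The *concentration graph* joins two variables when their entry in the inverse covariance matrix is nonzero. Its components are the blocks. For an LSEM without latent variables it is contained in the *moral graph*, which joins any two members of a *family*, that is, a vertex together with its parents. If the DAG has maximum degree $q$, both graphs have maximum degree at most $q^2$.

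## 2 FEWER STRUCTURES WITH MORE FAITHFULNESS

We assume that there are no latent variables unless we say otherwise. Proofs of the theorems are in the appendix.

### 2.1 THE CASE OF A CHAIN

Consider $X_1\to X_2\to\cdots\to X_m$. If the arrows have moderate strength, the two ends are almost uncorrelated. If they are made very strong, conditioning on a neighbor removes almost all of a variable's variance, and other partial correlations become small.

A good compromise is the random walk $X_i=X_{i-1}+\epsilon_i$, with $X_0=0$ and unit error variances. Let $a<b$ be indices with no conditioned index between them. Let $s<a$ and $t>b$ be the nearest conditioned indices, with $s=0$ or $t=\infty$ if there is none. Then

$$\rho_{ab.C}^2=\frac{a-s}{b-s}\cdot\frac{t-b}{t-a}\ge\frac1{m^2},$$

where the second factor is 1 if $t=\infty$. So a margin of $1/m$ is attainable.

One cannot do much better. Lemma 2 in the appendix shows that if one variable screens off a set $L$ from a set $R$, and together they form a connected system with margin at least $\lambda$, then

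$$|L|\,|R|\,\lambda^2\le4\ln2. \tag{1}$$

For example, no Gaussian distribution is $0.1$-Strong-Faithful to a chain of 35 variables.

### 2.2 ARBITRARY SYSTEMS

Our main result is that no sparse graph does essentially better than the chain, and neither does any well-conditioned model.

**Theorem 1** *Let $P$ be a Gaussian distribution with margin at least $\lambda$, and let $m$ be the size of any of its blocks.*

*(i) If the concentration graph has maximum degree at most $d$, where $d\ge1$, then*
$$m\le\max\{8d,\ 27\sqrt d/\lambda\}.$$

*(ii) If $P$ is Markov and faithful to a DAG, possibly with latent variables, and the eigenvalues of its correlation matrix lie in $[1/\kappa,\kappa]$, then*
$$m\le1200\,\kappa^8\,\frac{\log_2(2/\lambda)}{\lambda}.$$

The random walk shows that the order $1/\lambda$ in (i) is sharp. For (ii), let all correlations among $m\ge2$ variables equal $1/m$. The eigenvalues lie in $[1/2,2]$ and $\rho_{ab.C}=1/(m+|C|)$, so the bound is sharp up to the logarithm.

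Some hypothesis besides the margin is necessary. Let $X_i=\sum_{j=0}^{m-1}(\varepsilon i)^jZ_j$ for $1\le i\le m$, with independent standard Gaussians $Z_j$. By the Cauchy–Binet formula, for index sets $A,B$ of size $s$,

$$\det\Sigma_{AB}=\varepsilon^{s(s-1)}\big(V_AV_B+o(1)\big)\qquad(\varepsilon\to0),$$

where $V_A$ and $V_B$ are nonzero Vandermonde determinants. Hence every partial correlation tends to $\pm1$.

This system has a complete graph and is nearly deterministic. The next theorem shows that any block much larger than $1/\lambda^2$ resembles it at *every* variable.

**Theorem 2** *Let $P$ be a Gaussian distribution with margin at least $\lambda$, and let $a$ be any variable in a block of size $m$.*

*(i)* $\ \mathrm{Var}(a\mid\text{all other variables})\le(1-\lambda^2)^{m-1}\,\mathrm{Var}(a)$.

*(ii) If $a$ has $\delta$ neighbors in the concentration graph, then $m\le1+4\delta/\lambda^2$.*

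Kalisch and Bühlmann [2007, (A1)–(A4)] allow $p$ to be any power of $n$. They assume a Gaussian distribution faithful to a DAG of maximum degree $O(n^{1-\beta})$, with a margin $\lambda_n$ satisfying $1/\lambda_n=O(n^{\alpha})$, where $0<2\alpha<\beta\le1$.

**Corollary** *Under these conditions every connected component of the causal graph has $O(n^{1-\beta+2\alpha})=o(n)$ vertices. If the degrees are bounded, or the eigenvalues of the correlation matrix are bounded away from $0$ and $\infty$, every component has $o(\sqrt n)$ vertices.*

For the first claim, apply Theorem 2(ii) to a childless vertex of the component. Its neighbors in the concentration graph are among its parents. The second claim follows from Theorem 1, since $\alpha<1/2$.

Thus, however large $p$ is, a model that meets these conditions consists of unrelated systems, each with far fewer variables than observations.

### 2.3 RANDOM SPARSE GRAPHS

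Theorem 1 covers even the most favorable graphs. Typical graphs are much worse, and they remain so when the assumption is imposed only on conditioning sets of limited size.

**Definition 3 (attainable margin)** *For a DAG $G$ on $p$ vertices, $\lambda_r(G)$ is the supremum, over all LSEMs on $G$, of the minimum of $|\rho_{ab.C}|$ over d-connected triples with $|C|\le r$. An empty minimum is 1. We write $\lambda(G)=\lambda_p(G)$.*

Fix an order on $p$ vertices, and include each forward arrow independently with probability $\nu/p$. The mean degree is then about $\nu$. This is the form of random graph simulated by Kalisch and Bühlmann.

**Theorem 3** *Fix a positive $\nu\ne1$. There are constants $\gamma,\gamma'>0$ such that the following hold with probability tending to 1 as $p\to\infty$.*

*(i) If $\nu<1$, then $\lambda(G)\ge p^{-\gamma'}$.*

*(ii) If $\nu>1$, then $\lambda_r(G)\le2e^{-\gamma r}$ for every $r\le p$, and $\lambda(G)\ge e^{-\gamma'p}$.*

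Only the graph is random here. The coefficients and error variances may be chosen after seeing it. For $\nu>1$, a margin that is polynomial in $1/n$ therefore requires $p=O(\log n)$. If the margin is required only for $|C|\le r\le p$, it requires $r=O(\log n)$.

The exponential decay comes from common causes. Suppose a path can leave a vertex through either of two children. Sending it through the less informative child, and conditioning on the other, costs a factor of at least $\sqrt2$. The proof finds, for any parameter values, a path that pays this cost a linear number of times.

### 2.4 $k$-CONSTRAINT

A faithful LSEM satisfies the **$k$-Constraint** if $|\rho_{ab.C}|\ge k|\mu_{ab}|$ for all $a,b,C$. Here $\mu_{ab}$ is the standardized coefficient of the arrow between $a$ and $b$, or zero if there is none. Zhang and Spirtes [2003, footnote 11] asked whether this can be achieved on every graph for every $k<1$. It can, with arrows whose strength does not depend on the number of variables.

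**Theorem 4** *Let $0<k<1$, let $G$ have maximum degree $q\ge1$, and put $\varepsilon=(1-k)/(100q^2)$. With unit error variances, almost every choice of coefficients with absolute values in $[\varepsilon/2,\varepsilon]$ satisfies the $k$-Constraint.*

## 3 DISCUSSION

### 3.1 BEYOND CAUSALLY SUFFICIENT GAUSSIAN MODELS

Theorem 1(i) and Theorem 2 are statements about covariance matrices. They apply to the observed variables of any Gaussian model, including models with latent confounders or feedback. With latent variables a sparse DAG can have a dense concentration graph, and then Theorem 1(ii) and Theorem 2(i) are the useful bounds.

The argument for Theorem 2(i) also applies to discrete variables. Suppose a distribution is Markov and faithful to a connected DAG on $m$ vertices. Apply Lemma 1 to a Gaussian distribution faithful to the same DAG. This orders the variables other than $a$ so that every conditional mutual information $I(a;x_j\mid x_1,\dots,x_{j-1})$ is positive. These terms sum to at most the entropy of $a$. So if $a$ has $s$ states, some nonzero conditional mutual information is at most $(\ln s)/(m-1)$.

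### 3.2 WHAT REMAINS OF STRONG FAITHFULNESS

Zhang and Spirtes presented their two assumptions as parallel strengthenings of Faithfulness. Our results separate them. Like Faithfulness, the $k$-Constraint excludes no causal structure. The $\lambda$-Strong-Faithfulness assumption excludes every large connected sparse structure, so it amounts to substantial background knowledge about the graph.

This does not invalidate the consistency proofs. As Uhler et al. [2013] point out, the analysis of the PC algorithm needs a margin only for certain partial correlations, those associated with adjacent pairs and unshielded triples. Our bounds do not apply to that restricted assumption. They show that the restriction is more than a convenience: the unrestricted assumption covers no connected high-dimensional model in the regime of the Corollary.

We have not determined whether the factor $\sqrt d$ or the logarithm in Theorem 1 can be removed.

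## Appendix

We use three standard facts.

- Marginalizing or conditioning cannot decrease the margin.
- Conditioning on a set deletes that set from the concentration graph.
- The matrix $\Sigma^{-1}$, regarded as a covariance matrix, has the same margin as $\Sigma$. Its partial correlation for $(a,b,C)$ is $-\rho_{ab.D}$, where $D$ consists of the variables outside $C\cup\{a,b\}$.

### Proof of Theorem 1(i)

**Lemma 1** *In a connected Gaussian system, for any variable $a$, the other variables can be ordered $x_1,\dots,x_{m-1}$ so that $\rho_{ax_j.x_1\dots x_{j-1}}\ne0$ for every $j$.*

**Proof** Assume $m\ge2$. Among the variables correlated with $a$, let $x$ have the smallest $|\rho_{ax}|$. We show that the system remains connected after conditioning on $x$. The lemma then follows by induction, with $x_1=x$.

Suppose instead that the remaining variables split into $A\ni a$ and $B\ne\emptyset$, independent given $x$. Then $\rho_{uy}=\rho_{ux}\rho_{xy}$ for all $u\in A$ and $y\in B$. Some $y\in B$ has $\rho_{xy}\ne0$, since otherwise $B$ would be independent of $A\cup\{x\}$. But then $0<|\rho_{ay}|<|\rho_{ax}|$, contrary to the choice of $x$. **Q.E.D**

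Call $(L,c,R)$ a *cut* of an undirected graph if $L$, $\{c\}$ and $R$ are disjoint, their union induces a connected subgraph, and no edge joins $L$ to $R$. The union need not contain every vertex.

**Lemma 2** *If the margin is at least $\lambda$, every cut of the concentration graph satisfies (1).*

**Proof** Let $s=|L|$ and $t=|R|$, which we may assume positive. Condition on all variables outside the cut, and scale $c$ to have variance 1. The resulting system is connected, and $L$ and $R$ are independent given $c$.

The marginal on $L\cup\{c\}$ is connected. Indeed, a subset of $L$ independent of the rest of $L\cup\{c\}$ would be uncorrelated with $c$, and hence with $R$. The same holds for $R\cup\{c\}$. Apply Lemma 1 to these marginals, with $a=c$, to obtain orders $x_1,\dots,x_s$ and $y_1,\dots,y_t$.

Put $T_{ij}=\{x_1,\dots,x_i,y_1,\dots,y_j\}$. Conditionally independent observations contribute additively to the precision of $c$, so

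$$D_{ij}:=1/\mathrm{Var}(c\mid T_{ij})=1+A_i+B_j,\qquad A_0=B_0=0.$$

Both sequences are strictly increasing, by the choice of orders. For $i\ge1$ put

$$h_{ij}=D_{i-1,j}/D_{ij}=1-\rho^2_{cx_i.T_{i-1,j}}.$$

This is less than 1, and hence at most $1-\lambda^2$.

The determinant of the covariance matrix of $T_{ij}$ equals $D_{ij}$ times the determinant of its covariance matrix given $c$. The latter is a function of $i$ times a function of $j$. Expressing the partial correlation by determinants, we get for $i,j\ge1$

$$1-\rho^2_{x_iy_j.T_{i-1,j-1}}=\frac{D_{ij}D_{i-1,j-1}}{D_{i-1,j}D_{i,j-1}}=1-\frac{(A_i-A_{i-1})(B_j-B_{j-1})}{D_{i-1,j}D_{i,j-1}}.$$

This too is less than 1, and hence at most $1-\lambda^2$. It equals $h_{i,j-1}/h_{ij}$. Therefore $h_{ij}\le(1-\lambda^2)^{t-j+1}$.

Let $i_*=\lceil s/2\rceil$ and $j_*=\lceil t/2\rceil$. By symmetry we may assume $A_{i_*}\le B_{j_*}$. Then

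$$\frac12\le\frac{D_{0j_*}}{D_{i_*j_*}}=\prod_{i=1}^{i_*}h_{ij_*}\le(1-\lambda^2)^{st/4}\le e^{-\lambda^2st/4}.$$

**Q.E.D**

The proof of the next lemma adapts the device of Gyárfás [1987] of repeatedly moving into a large remaining component.

**Lemma 3** *A connected graph with maximum degree at most $d$ and $m\ge8d$ vertices has a cut with $|L||R|\ge m^2/(256d)$.*

**Proof** Call a cut *good* if $R$ is connected, $|R|\ge m/4$ and $d|L|+|R|\ge m-1$. A good cut exists: let $c$ be a leaf of a spanning tree, let $L$ be empty, and let $R$ be the rest.

Choose a good cut with $|R|$ smallest. If $|R|\le m/2$, then $|L|\ge m/(4d)$ and we are done. Suppose then that $|R|>m/2$. Let $Z$ be the set of neighbors of $c$ in $R$, so that $1\le|Z|\le d$.

We claim that every component of $R\setminus Z$ has fewer than $m/4$ vertices. Suppose a component $R'$ has at least $m/4$. Assign each other component to a vertex of $Z$ adjacent to it. Some $z\in Z$, together with its assigned components, forms a connected set $S$ with $d|S|\ge|R|-|R'|$. The set $W=L\cup\{c\}\cup S$ is connected, and only its vertex $z$ can be adjacent to $R'$.

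If $z$ is adjacent to $R'$, put $c'=z$ and $L'=W\setminus\{z\}$. Otherwise take a shortest path from $W$ to $R'$. Let $c'$ be its last interior vertex, and let $L'$ consist of $W$ and the other interior vertices. In both cases $(L',c',R')$ is a cut with $|L'|\ge|L|+|S|$. It is therefore good, contradicting the minimality of $|R|$. This proves the claim.

Now remove the vertices of $Z$ from $R$ one at a time, keeping only a largest component after each removal. In at most $d$ steps the size falls from above $m/2$ to below $m/4$. So there are a connected set $U$ with $|U|\ge m/4$ and a vertex $z\in U$ such that every component of $U\setminus\{z\}$ has at most $|U|-m/(4d)$ vertices.

The set $U\setminus\{z\}$ has at least $m/8$ vertices. For each of them, at least $m/(4d)-1\ge m/(8d)$ others lie in a different component. Thus at least $m^2/(128d)$ pairs are separated. Assign each component to the left or the right of $z$ by a fair coin. This gives a cut, and the expected product of the sizes of its sides is at least $m^2/(256d)$. **Q.E.D**

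If $m\ge8d$, Lemmas 2 and 3 give $m^2\le1024(\ln2)\,d/\lambda^2<27^2d/\lambda^2$. This proves Theorem 1(i). **Q.E.D**

### Proof of Theorem 1(ii)

Write $\Lambda=\log_2(2/\lambda)$.

**Lemma 4** *Let $\Sigma$ be an $s\times s$ correlation matrix with no zero entry, margin at least $\lambda$, and eigenvalues in $[1/h,h]$. Then $s\le2+560h^4\Lambda/\lambda$.*

**Proof** The first step uses the fact that a conditional covariance cannot reach zero by small moves. We show that whenever $a\ne b$ and $\Sigma_{ab}>0$,

$$\sum_{c}\Sigma_{ac}\Sigma_{bc}\le136\,h^4\Lambda\,\Sigma_{ab}, \tag{2}$$

where the sum is over those $c\notin\{a,b\}$ with $0<\Sigma_{ac}\Sigma_{bc}\le\lambda/(3h^2)$.

Write $u_c=\Sigma_{ac}$, $w_c=\Sigma_{bc}$ and $W(C)=\sum_{c\in C}u_cw_c$. The ratios $u_c/w_c$ lie in $[\lambda,1/\lambda]$. So the indices in (2) fall into at most $2\Lambda$ classes, within each of which the ratio varies by a factor of at most 2. Fix a class $T$.

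For $C\subseteq T$ and $c\in T\setminus C$, let $u'_c=\mathrm{Cov}(a,c\mid C)$ and $w'_c=\mathrm{Cov}(b,c\mid C)$. Since $u_c-u'_c=\Sigma_{cC}\Sigma_{CC}^{-1}u_C$,

$$\sum_{c\in T\setminus C}(u'_c-u_c)^2\le h^4\sum_{c\in C}u_c^2.$$

On $T$, the quantities $u_c^2$ and $u_cw_c$ are proportional up to a factor of 2. Hence the indices with $|u'_c-u_c|>|u_c|/2$ have total $W$-weight at most $8h^4W(C)$. The same holds with $w$ in place of $u$.

So if $17h^4W(C)<W(T)$, some $c\in T\setminus C$ has both $u'_c/u_c$ and $w'_c/w_c$ in $[1/2,3/2]$. Adding this $c$ to $C$ lowers $\mathrm{Cov}(a,b\mid C)$ by

$$\frac{u'_cw'_c}{\mathrm{Var}(c\mid C)}\in\Big[\frac{u_cw_c}4,\ \frac{3\lambda}{4h}\Big],$$

because conditional variances lie in $[1/h,1]$. A positive conditional covariance is at least $\lambda/h$, so it stays positive after such a step.

Start with $C=\emptyset$ and continue until $17h^4W(C)\ge W(T)$. The covariance is still positive, so $W(C)\le4\Sigma_{ab}$. Hence $W(T)\le68h^4\Sigma_{ab}$, and summing over classes gives (2).

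For the second step, assume $s\ge2$. Choose $a$ to minimize $r=\sum_{c\ne a}|\Sigma_{ac}|$, and note that $s-1\le r/\lambda$. Change the signs of variables so that every $u_c=\Sigma_{ac}$ is positive.

Consider the unordered pairs $\{b,c\}$ not containing $a$. The absolute values of their entries sum to at least $(s-2)r/2$. By positive definiteness, the entries themselves sum to at least $-(s-1)/2$. The positive entries therefore sum to at least

$$\big((s-2)r-(s-1)\big)/4.$$

Label each pair with a positive entry so that $u_b\le u_c$. There are two cases.

- If $u_c\Sigma_{bc}\le\lambda/(3h^2)$, use $\Sigma_{bc}\le u_c\Sigma_{bc}/u_b$. By (2), these pairs contribute at most $136h^4\Lambda(s-1)$.
- Otherwise use $\Sigma_{bc}\le3h^2u_c\Sigma_{bc}^2/\lambda$. Since $\sum_b\Sigma_{bc}^2\le h^2$, these pairs contribute at most $3h^4r/\lambda$.

Comparing the bounds and using $s-1\le r/\lambda$ gives $(s-2)r\le560h^4\Lambda r/\lambda$. **Q.E.D**

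Now let $O$ be the block. Let $G'$ be the subgraph induced by $O$ and all its ancestors, including latent ones. It is connected, because correlated variables share an ancestor. Let $S\subseteq O$ be the set of vertices that are childless in $G'$.

Any distinct $a,b\in O$ are d-connected given $S\setminus\{a,b\}$. To see this, note that the smallest ancestral set containing $a$, $b$ and $S$ is all of $G'$. By the moralization criterion [Lauritzen 1996, Proposition 3.25], it suffices to join $a$ to $b$ in the moral graph of $G'$ while avoiding $S\setminus\{a,b\}$. Take any path from $a$ to $b$ in $G'$. An interior vertex in $S$ is a child of both its neighbors on the path, so the moral graph bypasses it.

By faithfulness, the covariance matrix of $O\setminus S$ given $S$ has no zero entry, and neither does the inverse covariance matrix of $S$. Both have margin at least $\lambda$. With the original variables standardized, both have eigenvalues in $[1/\kappa,\kappa]$. One of them has order at least $m/2$. Rescale it to unit diagonal and apply Lemma 4 with $h=\kappa^2$. This gives $m\le4+1120\kappa^8\Lambda/\lambda$. **Q.E.D**

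### Proof of Theorem 2

For (i), condition on the other variables of the block in the order given by Lemma 1. Each step multiplies the variance of $a$ by at most $1-\lambda^2$.

For (ii), delete $a$ and its neighbors from the concentration graph of the block. For each neighbor $c$, let $R_c$ be the union of the remaining components adjacent to $c$. Then $(\{a\},c,R_c)$ is a cut, so $|R_c|\le3/\lambda^2$ by Lemma 2. These sets cover the remaining vertices. Hence $m\le1+\delta+3\delta/\lambda^2$. **Q.E.D**

### Proof of Theorem 3

The *weight* of an arrow is its squared coefficient divided by the error variance of its head. Call a path *clean* if it has no chord and no vertex off the path has two parents on it. Subpaths of clean paths are clean.

Call a vertex $v$ of a path *lossy* if the next vertex on the path is a child $x$ of $v$, and $v$ has a child $y$ off the path such that $v\to y$ has at least the weight of $v\to x$. Let $\Delta(v)$ be the degree of $v$ in the moral graph.

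**Lemma 5** *Let $\pi$ be a clean path from $a$ to $b$ with at least $t$ lossy vertices. There is a set $C$, with $|C|\le\sum_{v\in\pi}\Delta(v)$, such that $a$ and $b$ are d-connected given $C$ and $\rho_{ab.C}^2\le2^{-t}$.*

**Proof** Let $a=u_0,\dots,u_s=b$ be the vertices of $\pi$ that are not colliders, in order. Let $C$ consist of all other vertices that share a family with some $u_i$. It contains the colliders of $\pi$, so $\pi$ is d-connecting given $C$. The law of the $u_i$ given $C$ is also their law given all other variables.

Each family contributes one square to the quadratic form of this conditional density. Since $\pi$ is clean, a family contains either at most one $u_i$ or exactly two consecutive ones. Each consecutive pair lies in exactly one family. The form is therefore

$$\sum_i\mu_iu_i^2+\sum_i(\alpha_iu_i-\beta_iu_{i+1})^2,\qquad\mu_i\ge0.$$

If $u_i$ is lossy, then $\alpha_i^2$ is the weight of its arrow along the path, and the family of its other child ensures $\mu_i\ge\alpha_i^2$.

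Integrating out everything except $u_i$ and $u_{i+1}$ leaves the form $(\alpha_iu_i-\beta_iu_{i+1})^2+fu_i^2+gu_{i+1}^2$, with $f\ge\mu_i$ and $g\ge0$. The squared conditional correlation of the pair is

$$\frac{\alpha_i^2\beta_i^2}{(\alpha_i^2+f)(\beta_i^2+g)},$$

which is at most $1/2$ when $u_i$ is lossy. Given $C$, the $u_i$ form a Markov chain, so these correlations multiply. **Q.E.D**

**Lemma 6** *A DAG $G$ with $m$ vertices and $e$ arrows has $\lambda(G)\ge\big(2^{12}(1+e/m)\big)^{-m}$.*

**Proof** Take unit error variances, and independent coefficients uniform on $[-1,1]$. The inverse covariance matrix is $K=(I-B)^T(I-B)$, where $B$ is the coefficient matrix. If $T$ is the complement of $C$, then

$$|\rho_{ab.C}|=\frac{|\det K_{T\setminus a,T\setminus b}|}{\sqrt{\det K_{T\setminus a,T\setminus a}\,\det K_{T\setminus b,T\setminus b}}}.$$

By Hadamard's inequality and $K_{vv}\ge1$, the denominator is at most $\prod_vK_{vv}\le(1+e/m)^m$.

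The determinant $f$ in the numerator is an integer polynomial in the coefficients. By Cauchy–Binet, it has total degree at most $2m$ and degree at most 2 in each coefficient. For a d-connected triple it is not identically zero, because faithful LSEMs exist [Spirtes et al. 2000, Theorem 3.2] and can be rescaled to have unit error variances.

Every nonzero integer polynomial of degree at most 2 in each variable satisfies $E|f|^{-1/4}\le2^{(\deg f)/2}$. This is clear for constants. For the induction step, factor $f$ in its last variable as $g\prod_{j=1}^{l}(x-z_j)$, where $l\le2$ and the leading coefficient $g$ has degree at most $\deg f-l$. For every complex $z$ we have $E_x|x-z|^{-1/2}\le2$. By Cauchy–Schwarz, integrating over $x$ therefore contributes a factor of at most $2^{l/2}$.

There are at most $4^m$ triples, so the sum of $|f|^{-1/4}$ over d-connected triples has expectation at most $8^m$. Some choice of coefficients thus makes every such $|f|$ at least $2^{-12m}$. **Q.E.D**

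*Lower bounds.* If $\nu<1$, then with high probability every component has $O(\log p)$ vertices and at most one cycle [Erdős, Rényi 1960]. Lemma 6, applied to each component, gives (i). If $\nu>1$, there are at most $\nu p$ arrows with high probability, and Lemma 6 gives the lower bound in (ii).

For the upper bound, fix $\nu>1$. We first establish some properties of the graph, and only then consider the parameters.

*Step 1: tripods.* Call the last $p'=\lfloor p/\nu\rfloor$ vertices *late* and the others *early*. Let $\ell$ be a constant chosen below. A *tripod* is a tree component of the late subgraph that has a vertex, its *hub*, with exactly three neighbors in the tree, all of them children, such that each of the three branches has between $\ell$ and $2\ell-1$ vertices. The size condition makes the hub unique.

There are $j^{j-1}$ rooted trees on $j$ labeled vertices. The hub precedes its three neighbors in a quarter of the labelings. Since $p'\nu/p\to1$, the expected number of tripods is

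$$(1+o(1))\,\frac{p'}{24e}\Big(\sum_{j=\ell}^{2\ell-1}\frac{j^{j-1}e^{-j}}{j!}\Big)^3.$$

By Stirling's formula the summands have order $j^{-3/2}$. So the expectation is at least $2\xi\ell^{-3/2}p$ for large $p$, where $\xi>0$ depends only on $\nu$.

Changing one arrow changes the count by at most 2, so its variance is $O(p)$ by the Efron–Stein inequality. With high probability we can therefore fix $N=4\lfloor\xi\ell^{-3/2}p/4\rfloor$ tripods. The same variance argument shows that, with high probability, at least $\eta p$ early vertices have no early neighbor, where $\eta=(1-1/\nu)e^{-\nu}/2$.

*Step 2: links.* A *link* is an early vertex with exactly two neighbors in $G$, both late. Condition on the early and late subgraphs. The arrows between them are still independent.

Let $S$ be a union of one branch from each of $N/4$ tripods. Let $T$ be such a union for $N/4$ other tripods. Each early vertex with no early neighbor is, independently, a link between $S$ and $T$ with probability

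$$|S||T|(\nu/p)^2(1-\nu/p)^{p'-2}\ge\frac{\ell^2N^2}{48p^2}$$

for large $p$. The probability of no such link is at most

$$\exp\big(-\eta\ell^2N^2/(48p)\big)\le\exp\big(-\eta\xi\sqrt\ell\,N/96\big).$$

Choose $\ell$ so that this is at most $e^{-2N}$. There are at most $7^N$ choices of $(S,T)$, and $7<e^2$. So with high probability every such pair has a link.

We also need a bound on degrees. The in-degrees $D_v$ are independent binomials with means at most $\nu$. By Chebyshev's inequality, with high probability

$$\sum_v\Delta(v)\le\sum_vD_v(D_v+1)\le(\nu+1)^2p. \tag{3}$$

*Step 3: a lossy path.* Fix a graph with these properties and any LSEM on it. In each tripod, set aside a branch whose arrow from the hub has the largest weight. Call the other two branches the entry and the exit.

Form a directed graph on the tripods, with an arc from one to another when a link joins the exit of the first to the entry of the second. By Step 2, there is an arc from any set of $N/4$ tripods to any disjoint set of that size.

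This directed graph has a path on more than $N/2$ tripods, by the depth-first search argument of Ben-Eliezer et al. [2012]. At some moment of the search, the finished and unvisited sets have equal size. No arc leads from the former to the latter, so both have size below $N/4$. The remaining vertices are on the stack and form a path.

Lift this to a path $\pi$ in $G$ that crosses each tripod from entry to exit through the hub, and passes between tripods through links. The path is clean, because the tripods are separate tree components of the late subgraph, late vertices have only late children, and the links used have no neighbors off $\pi$. Every hub on $\pi$ is lossy.

For $1\le t\le N/2$, the path contains at least $N/(4t)$ disjoint subpaths with at least $t$ lossy vertices each. By (3), one of them has $\sum\Delta(v)\le At$, where $A$ is a constant chosen so that $A\ge4(\nu+1)^2p/N$.

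If $A\le r\le p$, take $t=\lfloor r/A\rfloor$, which is at most $N/4$. Lemma 5 gives

$$\lambda_r(G)\le2^{-t/2}\le2\cdot2^{-r/(2A)}.$$

For $r<A$ the last bound exceeds 1 and holds trivially. **Q.E.D**

### Proof of Theorem 4

We perturb the identity matrix, a familiar way of constructing faithful Gaussians (see, e.g., Lněnička, Matúš [2007]). Put $\tau=1-k$.

The coefficient matrix has operator norm $\|B\|\le q\varepsilon$. So the inverse covariance matrix $K=I-B-B^T+B^TB$ satisfies $\|K-I\|\le3q\varepsilon\le0.03\tau$.

Let an arrow between $a$ and $b$ have coefficient $\theta$. Put $J=\{a,b\}$, and let $M$ be the complement of $J\cup C$. The inverse covariance matrix of $J$ given $C$ is

$$K_{JJ}-K_{JM}K_{MM}^{-1}K_{MJ}=\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix}+F,$$

where $\|F\|\le q^2\varepsilon^2+9q^2\varepsilon^2/0.97\le0.11\tau\varepsilon$. Since $|\theta|\ge\varepsilon/2$ and $\varepsilon\le0.01$, it follows that $|\rho_{ab.C}|\ge(1-0.23\tau)|\theta|$.

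All variances lie between $1/(1+0.03\tau)$ and $1/(1-0.03\tau)$, so $|\theta|\ge(1-0.03\tau)|\mu_{ab}|$. Thus $|\rho_{ab.C}|\ge k|\mu_{ab}|$. Finally, almost every choice of coefficients is faithful, because the polynomials in the proof of Lemma 6 are not identically zero. **Q.E.D**
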